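# Norm convergence of the semi-implicit Arrow–Hurwicz scheme: a counterexample for the torsion and total variation integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-implicit scheme of Phan and Galusinski on planar domains, for their regularized torsion integrand and for the total variation. We construct loads, given by divergences of bounded vector fields, for which the dual iterates stay at a fixed $L^1$ distance from every dual solution. These iterates converge weakly, but no subsequence converges in measure. If the vector field is continuous and a saddle point exists, we prove that the dual iterates converge in $L^2$. For the torsion problem on a disc, changing the field on a set of arbitrarily small area turns the second behavior into the first.

**Key words.** Saddle point, primal-dual algorithm, weak convergence, total variation.

**AMS subject classifications.** 49M29, 47H09, 65K10.

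## 1. Introduction

Many convex problems in the calculus of variations have the form
$$
\inf_{u\in H^1_0(\Omega)}\int_\Omega[\varphi(\nabla u)-w\cdot\nabla u]\,dx+F(u).
$$
Here $\Omega\subset\mathbb R^2$ is bounded and open, $F$ is a lower order term, and the vector field $w$ represents the load $-\operatorname{div}w$. One example is the total variation $\varphi(z)=|z|$. Another is the design of thin torsion rods [1], where $\varphi^*(p)=\frac12(|p|^2-1)_+$ and the load is constant. In both examples $\varphi^*$ vanishes on a disc, so the dual problem is not strictly convex.

Phan and Galusinski [16] solve the associated saddle point problem by an extrapolated Arrow–Hurwicz iteration in the manner of [6], preconditioned by $(I-\Delta)^{-1}$. Their step size condition does not involve the norm of the gradient operator, and the scheme makes sense before discretization. Their two convergence proofs are written in Hilbert spaces and conclude that the iterates converge in norm. The last step of each treats a weakly convergent subsequence as strongly convergent. This is valid on a fixed grid. In general the argument gives weak convergence, as in [7, 17]. Grid-independent rates for the objective values of a related method are proved in [13].

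Abstract examples of weak convergence without norm convergence are well known. They are due to Genel and Lindenstrauss [9] for averaged iterations, Baillon [2] for gradient flows, Güler [10] for the proximal point method, Hundal [12] for alternating projections, and Bùi and Combettes [5] for the Douglas–Rachford method. Each uses a map, function or cone in $\ell^2$ built for the purpose. Borwein, Sims and Tam [3] give conditions for norm convergence in more realistic models. One could therefore hope that the conclusion of [16] holds whenever the operator is the gradient and the integrand is a standard one.

We show that it does not. The idea of leading the iterates slowly through a sequence of orthogonal planes comes from [2, 9, 12]. Our contribution is to produce this motion with a prescribed integrand, by changing only the load. We know of no earlier example of this kind. We also prove that the dual iterates converge in norm when $w$ is continuous, so that in our example "bounded" cannot be replaced by "continuous".

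Section 2 recalls the scheme and its weak convergence. Section 3 contains the counterexample, and Section 4 the convergence theorem. Section 5 applies both to the torsion problem, and Section 6 concludes.

## 2. Saddle point problem and weak convergence

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and norm of $L^2$, and $\nabla^\perp=(-\partial_2,\partial_1)$. Let $V=H^1_0(\Omega)$, with $\|u\|_V^2=\|u\|^2+\|\nabla u\|^2$. The adjoint of $A=\nabla:V\to L^2(\Omega;\mathbb R^2)$ is $A^*=-(I-\Delta)^{-1}\operatorname{div}$. On $V\times K$ we consider
$$
L(u,p)=\langle\nabla u,p-w\rangle+F(u)-G(p).
$$
Here $w\in L^2(\Omega;\mathbb R^2)$ and $K\subset L^2(\Omega;\mathbb R^2)$ is closed and convex. The functions $F,G$ are convex on $L^2$, and their derivatives have Lipschitz constants $L_f,L_g$. The saddle points form a product set, and we call their second components *dual solutions*.

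We are mainly interested in two cases.

**(T)** The regularized torsion problem of [16, Section 4]. For $0<\varepsilon<2$, put $r=1-\varepsilon/2$ and $L_g=(2+\varepsilon)/(2\varepsilon)$. The set $K$ is the whole space, and $G(p)=\int_\Omega g(p)$, where
$$
g(0)=0,\qquad g'(p)=\min\{|p|,\,L_g(|p|-r)_+\}\frac{p}{|p|}.
$$

**(TV)** The total variation problem. Here $r=1$, $K=\{p:|p|\le1\text{ a.e.}\}$ and $G=0$.

Starting from $(u_0,p_0)\in V\times K$ and $\bar u_0=u_0$, the semi-implicit scheme is
$$
\begin{cases}
p_{n+1}=\Pi_K\big(p_n+\alpha(\nabla\bar u_n-G'(p_n))\big),\\
u_{n+1}=u_n+\beta(I-\Delta)^{-1}\big(\operatorname{div}(p_{n+1}-w)-F'(u_n)\big),\\
\bar u_{n+1}=2u_{n+1}-u_n .
\end{cases}\tag{2.1}
$$
The substitution $p\mapsto p-w$ moves the load into $G$ and $K$. Thus (2.1) has the form considered in [16] for every $w\in L^2$, with no constraint on $u$. We call $\alpha,\beta>0$ *admissible* if they satisfy the condition of that paper,
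$$
\beta L_f<2,\qquad \alpha\beta+\alpha L_g/2<1.
$$

For $n\ge1$ put $z_n=(u_{n-1},p_n)$. Then $z_{n+1}=T_wz_n$, where the map $T_w$ depends on $w$ only through $\operatorname{div}w$. Its fixed points are the saddle points of $L$. The point $z_1$ is continuous in $(u_0,p_0)$ and independent of $w$. Following [11, 7, 17], we use the equivalent Hilbert norm
$$
\|(v,p)\|_M^2=\frac\alpha\beta\|v\|_V^2-2\alpha\langle\nabla v,p\rangle+\|p\|^2 .
$$
It satisfies
$$
\langle(v,p),(0,s)\rangle_M=\langle p,s\rangle\qquad\text{if }\operatorname{div}s=0.\tag{2.2}
$$

The next lemma is standard. We include the proof because we need its estimates.

**Lemma 2.1.** *For admissible steps, $T_w$ is nonexpansive for $\|\cdot\|_M$, and $\|T_wz-T_{w'}z\|_M\le C\|w-w'\|$. If $\hat z=(\hat u,\hat p)$ is a saddle point and $R=\|z_1-\hat z\|_M$, then $z_n$ converges weakly to a saddle point, and*
$$
\|z_{n+1}-z_n\|_M\le CRn^{-1/2},\qquad\|G'(p_n)-G'(\hat p)\|\le CRn^{-1/4}.
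$$
*The constant $C$ depends only on $\alpha,\beta,L_f,L_g$.*

*Proof.* The dependence on $w$ is clear from (2.1). For $z=(v,p)$ and $z'=(v',p')$, put $d=z-z'$, $d^+=T_wz-T_wz'$ and $e=d-d^+$. Monotonicity of the normal cone of $K$ gives
$$
\langle e,d^+\rangle_M\ge\alpha\langle F'(v)-F'(v'),d_v^+\rangle+\alpha\langle G'(p)-G'(p'),d_p^+\rangle.\tag{2.3}
$$
Since $F'$ and $G'$ are cocoercive, it follows that
$$
\|d\|_M^2-\|d^+\|_M^2\ge\|e\|_M^2-\frac{\alpha L_f}2\|e_v\|^2-\frac{\alpha L_g}2\|e_p\|^2\ge c\|e\|_M^2,
$$
where $c>0$ by admissibility. Hence $T_w$ is nonexpansive, and the nonincreasing sequence $\|z_{n+1}-z_n\|_M^2$ has sum at most $R^2/c$. This gives the first estimate. Weak convergence follows from Opial's theorem on asymptotically regular nonexpansive maps with a fixed point [15].

Finally, (2.3) with $z=z_n$ and $z'=\hat z$ gives
$$
\langle G'(p_n)-G'(\hat p),p_n-\hat p\rangle\le CR\|z_{n+1}-z_n\|_M.
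$$
Cocoercivity yields the second estimate. ∎

## 3. A counterexample to norm convergence

In this section $F=0$.

**Theorem 3.1.** *Consider (T) or (TV), with admissible steps. Suppose that, for a field $w$ and an initial point $(u_0,p_0)$, the scheme converges in $V\times L^2$ to $(u_\infty,p_\infty)$. Suppose also that $|p_\infty|\le r-6\rho$ a.e. on an open disc $O\subset\Omega$, for some $\rho>0$.*

*Then for every $\eta>0$ there is a field $w^*$ with*
$$
|w^*-w|\le2,\qquad|\{w^*\ne w\}|\le\eta,
$$
*for which a saddle point exists and the following statements hold.*

*(a) With the same steps and initial point, there is $n_0$ such that the iterates for $w^*$ satisfy*
$$
\|p_n-p\|_{L^1(O)}\ge\rho|O|/2\quad\text{for all }n\ge n_0\text{ and all dual solutions }p.\tag{3.1}
$$
*In particular, no subsequence of $(p_n)$ converges in measure. If $(u_0,p_0)=(u_\infty,p_\infty)$, one can take $n_0=1$.*

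*(b) For the same $w^*$ and every admissible pair of steps, (3.1) holds with $n_0=1$ on a nonempty relatively open set of initial points in $V\times K$.*

The hypotheses hold on every domain for $w=0$, $(u_0,p_0)=(0,0)$ and $\rho=r/6$.

The proof rests on the following observation. Suppose a field $q$ equals $-r\nu$ on a thin strip with unit normal $\nu$. Then $|q+s|\le r$ forces $s\cdot\nu\ge0$ there, so the strip is a wall that a divergence-free perturbation $s$ can cross in one direction only. Many parallel walls impose this condition on average, although their area is very small. The area controls how soon the scheme reacts to them. Successive families of thinner walls will turn the iterates from one oscillating field into a finer one, indefinitely.

We first construct the walls. Fix an integer $J\ge2$. Divide the indices $k\ge0$ into consecutive *rounds* $m=0,1,\dots$, where round $m$ has $2^mJ$ indices. For $k$ in round $m$ put $\delta_k=\pi/(2^{m+1}J)$. Thus
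$$
\sum_k\delta_k^2=\frac{\pi^2}{2J}.
$$

**Proposition 3.2.** *Let $n_0\ge1$. There are integers $n_0<n_1<\cdots$, disjoint compact sets $W_k\subset O$, fields $\nu_k$ of unit length on $W_k$, bounded functions $\theta_k\ge0$, and Lipschitz functions $\Psi_k,\widetilde\Psi_k,\phi_k$ with the properties below. All these functions and fields vanish outside $O$. We write $s_k=\nabla^\perp\Psi_k$ and $\tilde s_k=\nabla^\perp\widetilde\Psi_k$, and $C$ is an absolute constant.*

*(i) We have $s_{k+1}=\cos\delta_k\,s_k+\sin\delta_k\,\nu_k$, $|s_k|\le\sqrt2$ and $|\Psi_k|\le\delta_k^4$. Moreover,*
$$
\|s_k\|^2\ge|O|-C\delta_0^4,\qquad\|s_{k+1}\|^2\le\|s_k\|^2+C\delta_k^4.
$$

*(ii) We have $|\tilde s_k|\le3\sqrt2$ and $\|\tilde s_k-s_k\|\le C\delta_k^2$. For every $l\le k$, $\tilde s_k\in[0,1]\nu_l$ a.e. on $W_l$.*

*(iii) The function $\theta_k$ vanishes outside $W_k$, and*
$$
\|\nu_k-\theta_k\nu_k+\nabla\phi_k\|\le C\delta_k^2,\qquad\|\theta_k\|_\infty+\|\phi_k\|_V\le\delta_kn_{k+1}^{1/4}.
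$$

*(iv) We have $\sum_{l\ge k}|W_l|\le\delta_k^4/n_k^2$.*

*Proof.* We shall also construct disjoint compact sets $N_k\supset W_k$ with
$$
|N_k|\le2^{-k-1}\delta_k^4/n_k^2.\tag{3.2}
$$
This gives (iv).

*Step 1: oscillating fields.* Put $O_0=O$. At the beginning of round $m$, let $O_{m+1}$ be $O$ with the sets $N_l$ of all earlier rounds removed. As soon as $O_m$ is known, define
$$
\psi_m(x)=\min\{\operatorname{dist}(x_{i(m)},\ell_m\mathbb Z),\ \operatorname{dist}(x,\mathbb R^2\setminus O_m)\},\qquad e_m=\nabla^\perp\psi_m,
$$
where $i(m)=1$ for even $m$ and $i(m)=2$ for odd $m$. Choose $\ell_m>0$ so that both $\ell_m$ and the area of the layer $\{x\in O_m:\operatorname{dist}(x,\partial O_m)\le\ell_m\}$ are at most $(\pi/(2^{m+1}J))^4$.

Then $|e_m|\le1$. In $O_m$, outside the layer and finitely many lines, $e_m$ is a locally constant unit vector. It is vertical for even $m$ and horizontal for odd $m$.

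Let $k$ have position $j\in\{0,\dots,2^mJ-1\}$ in round $m$. Put $t_k=j\delta_k$ and
$$
\Psi_k=\cos t_k\,\psi_m+\sin t_k\,\psi_{m+1},\qquad\nu_k=-\sin t_k\,e_m+\cos t_k\,e_{m+1}.
$$
The recursion in (i) holds, including at the end of a round, where $t_k+\delta_k=\pi/2$. The pointwise bounds in (i) are clear.

Let $U_k$ be the open set of points of $O_{m+1}\setminus\bigcup_{l<k}N_l$ near which $e_m,e_{m+1}$ are constant and orthonormal. Up to a null set, $O_m\setminus U_k$ is covered by two boundary layers and by sets $N_l$ from rounds $m-1$ and $m$. Hence
$$
|O_m\setminus U_k|\le19\delta_k^4 .
$$
The fields $s_k,s_{k+1},\nu_k$ have unit length on $U_k$, are bounded by $\sqrt2$, and vanish a.e. outside $O_m$. Also $|O\setminus O_m|\le\delta_0^4$. This proves (i).

*Step 2: walls.* Choose $\chi,\tilde\chi\in C_c^\infty(U_k;[0,1])$ such that $|U_k\cap\{\chi\ne1\}|\le\delta_k^4$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$. Choose $\ell>0$ with $\ell\|\nabla\chi\|\le\delta_k^2$. On $U_k$ the function $\xi(x)=x\cdot\nu_k(x)$ is locally affine, with gradient $\nu_k$. Put $d(x)=\operatorname{dist}(\xi(x),\ell\mathbb Z)$.

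Take $0<\tau<\ell/4$ so small that $\tau\|\nabla\tilde\chi\|_\infty\le1$ and the closed $\tau$-neighborhood of $\operatorname{supp}\tilde\chi$ lies in $U_k$. Set
$$
W_k=\{x\in\operatorname{supp}\chi:d(x)\le\tau\},\qquad
N_k=\{x:\operatorname{dist}(x,\operatorname{supp}\tilde\chi)\le\tau,\ d(x)\le2\tau\}.
$$
Since $|N_k|\to0$ as $\tau\to0$, we can fix $\tau$ so that (3.2) holds.

Let $\theta:\mathbb R\to\mathbb R$ equal $\ell/(2\tau)$ within distance $\tau$ of $\ell\mathbb Z$, and zero elsewhere. Then $\theta-1$ has a periodic primitive $\Theta$ with $|\Theta|\le\ell$. For $\theta_k=\chi\,\theta(\xi)$ and $\phi_k=\chi\,\Theta(\xi)$ we have
$$
\nu_k-\theta_k\nu_k+\nabla\phi_k=(1-\chi)\nu_k+\Theta(\xi)\nabla\chi .
$$
This gives the first estimate in (iii). We choose $n_{k+1}>n_k$ large enough for the second. This completes the induction.

*Step 3: flattening across the walls.* Let $\sigma$ be the odd $\ell$-periodic function equal to $\min\{y,(2\tau-y)_+\}$ on $[0,\ell/2]$. The map
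$$
\Xi_k(x)=x-\tilde\chi(x)\sigma(\xi(x))\nu_k(x)
$$
is $3$-Lipschitz and is the identity outside $N_k$. It moves only points of $\operatorname{supp}\tilde\chi$, by at most $\tau$, and does not increase $d$. Hence $\Xi_k(N_k)\subset N_k$.

Let $X_k$ equal $\Xi_l$ on $N_l$ for each $l\le k$, and the identity elsewhere. It is again $3$-Lipschitz. Put $\widetilde\Psi_k=\Psi_k\circ X_k$, so that $|\tilde s_k|\le3\sqrt2$.

Let $l\le k$ belong to round $m'$. All $\psi_i$ with $i\ge m'+2$ vanish on $N_l$. Thus $\Psi_k=a\psi_{m'}+b\psi_{m'+1}$ on $N_l$, where
$$
(a,b)=\begin{cases}(\cos t_k,\sin t_k)&\text{if }m=m',\\(0,\cos t_k)&\text{if }m=m'+1,\\(0,0)&\text{if }m\ge m'+2.\end{cases}
$$
In the last case both $\Psi_k$ and $\widetilde\Psi_k$ vanish on $N_l$. Therefore $\tilde s_k=s_k$ outside a set of area at most $17\delta_k^4$, which gives the $L^2$ estimate in (ii).

Near almost every point of $W_l$, the map $X_k$ is the orthogonal projection onto a line normal to $\nu_l$. The function $a\psi_{m'}+b\psi_{m'+1}$ is affine on each component of $U_l$. Consequently, a.e. on $W_l$,
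$$
\tilde s_k=\big((ae_{m'}+be_{m'+1})\cdot\nu_l\big)\nu_l=(b\cos t_l-a\sin t_l)\nu_l.
$$
The coefficient is $\sin(t_k-t_l)$, $\cos t_k\cos t_l$ or $0$ in the three cases, so it lies in $[0,1]$. ∎

*Proof of Theorem 3.1.* Let $J$ be large. Choose $n_0$ so that the iterate $z_{n_0}$ for the field $w$ is within $1/J$ of $(u_\infty,p_\infty)$ in the norm $\|\cdot\|_M$, and apply Proposition 3.2. The constants below are independent of $J,n_0,k,n$.

*Step 1: the load.* Put $q^\circ=p_\infty-\rho s_0$, and define
$$
q=\begin{cases}-r\nu_l&\text{on }W_l,\ l\ge0,\\q^\circ&\text{elsewhere},\end{cases}\qquad w^*=w+q-q^\circ .
$$
Define $q_k$ in the same way as $q$, using only the walls with $l\le k$. We have $|w^*-w|\le2$, and (iv) gives $|\{w^*\ne w\}|\le\delta_0^4\le\eta$ for large $J$. It also gives
$$
\|w^*-w\|\le2\delta_0^2/n_0,\qquad\|q-q_k\|\le2\delta_k^2/n_{k+1}.\tag{3.3}
$$
Since $\operatorname{div}q^\circ=\operatorname{div}w$, we have $T_{w^*}=T_q$.

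The optimality conditions give $\nabla u_\infty=0$ on $O$. Hence, if $p=p_\infty$ outside $O$ and $|p|\le r$ in $O$, then $(u_\infty,p)$ is a saddle point for any field with the same divergence as $p$. In particular $(u_\infty,q)$ is a saddle point for $w^*$. Put
$$
y_k=(u_\infty,q+\rho s_k),\qquad\tilde y_k=(u_\infty,q_k+\rho\tilde s_k).
$$
By (ii), $|q_k+\rho\tilde s_k|\le r$ on the walls with $l\le k$. In the rest of $O$ it is at most $r-6\rho+4\sqrt2\rho<r$. Thus $\tilde y_k$ is a fixed point of $T_{q_k}$. By (ii) and (3.3), $\|y_k-\tilde y_k\|_M\le C\delta_k^2$.

*Step 2: the effect of the walls.* From now on, $z_n$ denotes the iterates for $w^*$. Define
$$
\mathcal R(p)=\|(|p|-r)_+\|_{L^2(O)}+\|A^*(p-q)\|_V.
$$
This vanishes on dual solutions. We have $u_n-u_{n-1}=-\beta A^*(p_n-q)$. In case (T), we also have $(|p|-r)_+\le|g'(p)|$, and $g'(q)=0$ on $O$. Lemma 2.1 therefore gives, in both cases,
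$$
\mathcal R(p_n)\le Cn^{-1/4},\qquad\|p_n-q\|\le C.\tag{3.4}
$$

On $W_k$, every field $p$ satisfies $(p-q)\cdot\nu_k=p\cdot\nu_k+r\ge-(|p|-r)_+$. By (iii),
$$
\langle p-q,\nu_k\rangle\ge-C\delta_kn_{k+1}^{1/4}\mathcal R(p)-C\delta_k^2\|p-q\|_{L^2(O)}.
$$
The recursion in (i) now yields
$$
\langle p-q,s_{k+1}-s_k\rangle\ge-C\delta_k^2\big(n_{k+1}^{1/4}\mathcal R(p)+\|p-q\|_{L^2(O)}\big),\tag{3.5}
$$
where $C$ depends only on $O$.

*Step 3: the iterates follow the points $y_k$.* By Lemma 2.1 and (3.3), one iteration increases the distance to $\tilde y_k$ by at most $C\delta_k^2/n_{k+1}$. Hence
$$
\|z_n-y_k\|_M\le\|z_{n'}-y_k\|_M+C\delta_k^2\qquad(1\le n'\le n\le n_{k+1}).\tag{3.6}
$$
At $n=n_{k+1}$, we use (2.2), (3.4), (3.5) and (i) to obtain
$$
\begin{aligned}
\|z_n-y_{k+1}\|_M^2-\|z_n-y_k\|_M^2
&=-2\rho\langle p_n-q,s_{k+1}-s_k\rangle+\rho^2(\|s_{k+1}\|^2-\|s_k\|^2)\\
&\le C\delta_k^2.
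\end{aligned}\tag{3.7}
$$
Apply (3.6) and (3.7) alternately, using $((a+\sqrt b)^2+c)^{1/2}\le a+\sqrt{b+c}$ for $a,b,c\ge0$. For $n_k\le n\le n_{k+1}$ this gives
$$
\|z_n-y_k\|_M\le\|z_{n_0}-y_0\|_M+C\sum_l\delta_l^2+C\Big(\sum_l\delta_l^2\Big)^{1/2}.\tag{3.8}
$$
At time $n_0$, the iterates for $w$ and $w^*$ differ by at most $Cn_0\|w^*-w\|\le C\delta_0^2$. Also $y_0=(u_\infty,p_\infty+w^*-w)$. The right side of (3.8) is therefore at most $CJ^{-1/2}$.

*Step 4: distance to the solutions.* Let $p$ be a dual solution. Then $\mathcal R(p)=0$, and $|p-q|\le2$ on $O$. By (i), $s_l\rightharpoonup0$. Summing (3.5) from $k$ to infinity gives $\langle p-q,s_k\rangle\le C/J$. Consequently,
$$
\sqrt2\,\|p_n-p\|_{L^1(O)}\ge\langle p_n-p,s_k\rangle
\ge\rho|O|-\frac{C_0}J-\sqrt{2|O|}\,\|p_n-q-\rho s_k\|,\tag{3.9}
$$
where $C_0$ depends only on $O$. For large $J$ and $n_k\le n\le n_{k+1}$, each subtracted term is at most $\rho|O|/8$. This proves (3.1).

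The sequence $(p_n)$ is bounded in $L^2$. A subsequence converging in measure would therefore converge in $L^1$ to the weak limit, which is a dual solution. This contradicts (3.1), and (a) is proved.

For (b), keep $J$ and $w^*$, and take any admissible steps. The initial point $(u_0,p_0)=\tilde y_j$ gives $z_1=\tilde y_j$. Begin the induction of Step 3 with $k=j$ and $n'=1$. We obtain (3.8) with first term $\|z_1-y_j\|_M$ and with sums over $l\ge j$. The bound is arbitrarily small if $j$ is large and $(u_0,p_0)$ is close to $\tilde y_j$. We conclude again by (3.9). ∎

**Remark 3.3.** The proof also applies to alternating projections between $K=\{|p|\le1\}$ and $Z_q=\{p:\operatorname{div}p=\operatorname{div}q\}$. Take $p_\infty=0$ and $n_0=1$, start from $0$, and omit the first component of $z_n,y_k,\tilde y_k$. The map $\Pi_K\Pi_{Z_q}$ is nonexpansive and $1$-Lipschitz in $q$. The distances from the iterates to $Z_q$ are nonincreasing and their squares have sum at most $\|q\|^2$, which gives (3.4). Thus Hundal's phenomenon occurs for the unit ball of $L^\infty(\Omega;\mathbb R^2)$ and a translate of the divergence-free fields.

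With a constraint that depends on $x$, the same walls prevent convergence of the primal gradients.

**Proposition 3.4.** *Let $\alpha\beta<1$ and $F=G=0$, $w=0$. There are a bounded measurable field $a$ and an initial point such that, for $K=\{p:p(x)\in[0,1]a(x)\text{ a.e.}\}$, no subsequence of $(\nabla u_n)$ converges in measure.*

*Proof.* Take $n_0=1$. Put $a=\nu_k^\perp$ on $W_k$ and $a=0$ elsewhere, so that $a\cdot\nabla u=-\nu_k\cdot\nabla^\perp u$ on $W_k$. The origin is a saddle point. Put $y_k=(\Psi_k,0)$ and $\tilde y_k=(\widetilde\Psi_k,0)$, and start from $y_0$. By (iv), $\|z_1-y_0\|_M\le\delta_0^2$.

We have $T_0\tilde y_k-\tilde y_k=(0,\Pi_K(\alpha\nabla\widetilde\Psi_k))$. By (ii), the second component is supported on the walls with $l>k$, and it is bounded by $1$. Together with (iv) and Poincaré's inequality, this gives (3.6).

The field $\xi_n=\nabla\bar u_n-(p_{n+1}-p_n)/\alpha$ is normal to $K$ at $p_{n+1}$, so $\int(a\cdot\xi_n)_+=\langle p_{n+1},\xi_n\rangle$. By Lemma 2.1, the norms of $A^*p_{n+1}$, $p_{n+1}-p_n$ and $\xi_n-\nabla u_n$ are $O(n^{-1/2})$. Hence $\int(a\cdot\nabla u_n)_+\le Cn^{-1/2}$. By (iii) and (i),
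$$
\langle\nabla^\perp u_n,s_{k+1}-s_k\rangle\ge-C\delta_k^2\qquad\text{at }n=n_{k+1}.
$$
The left side of (3.7) now equals $\frac\alpha\beta(\|u_n-\Psi_{k+1}\|_V^2-\|u_n-\Psi_k\|_V^2)$. By the last estimate and (i), it is at most $C\delta_k^2$.

Thus (3.8) holds. For large $J$ it gives $\langle\nabla^\perp u_{n-1},s_k\rangle\ge|O|/2$ whenever $n_k\le n\le n_{k+1}$. Since $s_k\to0$ weakly-$*$ in $L^\infty$, no subsequence of $(\nabla u_n)$ converges in $L^1$. As the sequence is bounded in $L^2$, none converges in measure. ∎

## 4. Norm convergence for continuous fields

We now allow any $F$ as in Section 2.

**Theorem 4.1.** *Consider (T) or (TV), with admissible steps. Suppose that a saddle point exists and that $w\in L^2$ is continuous in $\Omega$. Then, from every initial point, $p_n$ converges in $L^2$ to a dual solution. In case (T), $u_n$ also converges in $H^1_0(\Omega)$.*

We use two published results.

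* **The divergence equation** (Bourgain and Brezis [4]). Every $L^2$ function of mean zero on a square is the divergence of a continuous vector field. By extension, every $L^2$ function on $\Omega$ is such a divergence.
* **Lipschitz truncation** [8, Section 6.6.3]. Let $D$ be a disc, $\zeta\in H^1(D)$ and $t>0$. There is a function $\zeta^t$ with $\|\zeta^t\|_{W^{1,\infty}}\le C_Dt$ and $|\{\zeta^t\ne\zeta\}|\le C_Dt^{-2}\|\zeta\|_{H^1}^2$.

Our use of truncation to compare oscillating sequences with feasible fields is inspired by [14].

*Proof.* Let $\hat z=(\hat u,\hat p)$ be the weak limit of $z_n$, and put $d_n=p_n-\hat p$. By Rellich's theorem, $F'(u_n)\to F'(\hat u)$ in $L^2$. The second line of (2.1) and Lemma 2.1 then give $A^*d_n\to0$ in $V$.

*Step 1: the set $\{|\hat p|\ge r\}$.* Let $\Pi$ be the projection of $\mathbb R^2$ onto the closed disc of radius $r$ centered at the origin. Put $b_n=\Pi p_n-\Pi\hat p$, so that $|b_n|\le2$. In case (TV), $d_n=b_n$. In case (T), $p-\Pi p$ is the image of $g'(p)$ under the Lipschitz map
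$$
\xi\mapsto\max\{|\xi|/L_g,\ |\xi|-r\}\,\xi/|\xi|.
$$
By Lemma 2.1, $\|d_n-b_n\|\to0$ in both cases, and so $b_n\rightharpoonup0$. On $\{|\hat p|\ge r\}$ we have $|b_n|^2\le-2b_n\cdot\Pi\hat p$. Thus $b_n\to0$ in $L^2$ on this set.

*Step 2: a uniform inequality.* Suppose that $(\hat u,\hat p+s)$ is a saddle point, so that $\operatorname{div}s=0$. Let $E=\lim\|z_n-\hat z\|_M^2$. By (2.2),
$$
\|z_n-\hat z-(0,s)\|_M^2=\|z_n-\hat z\|_M^2-2\langle d_n,s\rangle+\|s\|^2.
$$
This sequence is nonincreasing and tends to $E+\|s\|^2$. Hence
$$
2\langle d_n,s\rangle\le\|z_n-\hat z\|_M^2-E.\tag{4.1}
$$
The right side tends to zero and does not depend on $s$.

*Step 3: a local family of solutions.* We have $\operatorname{div}\hat p=\operatorname{div}w+F'(\hat u)$. By the Bourgain–Brezis theorem, this is the divergence of a continuous field $c$. Thus, locally,
$$
\hat p=c+\nabla^\perp\psi .
$$
In case (TV), $\psi$ is locally Lipschitz. In case (T), $|\nabla\hat u-\hat p|=|g'(\hat p)-\hat p|\le r$. So $\Delta\hat u$ is the divergence of a locally bounded field, and the Calderón–Zygmund estimate gives $\psi\in W^{1,4}_{\rm loc}$. In both cases $\psi$ is continuous and differentiable almost everywhere.

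Take a point $x_0$ of differentiability at which $|c(x_0)+\nabla^\perp\psi(x_0)|=r-3\kappa$ with $\kappa>0$. Almost every point of $\{|\hat p|<r\}$ is of this kind. Let $\ell$ be the affine function tangent to $\psi$ at $x_0$. For small $R$,
$$
|\psi-\ell|\le\kappa R/4,\qquad|c-c(x_0)|\le\kappa\qquad\text{on }B_R(x_0).
$$
Put $\omega=\ell+\kappa(R/2-|x-x_0|)$. Then $\omega>\psi$ on $D=B_{R/4}(x_0)$, and $\omega<\psi$ near $\partial B_R(x_0)$. Let $s^\circ=\nabla^\perp(\omega-\psi)_+$ on $B_R(x_0)$, extended by zero. On $\{\omega>\psi\}$ we have $|\hat p+s^\circ|\le r-\kappa$.

Let $\zeta$ be Lipschitz, with compact support in $D$ and $|\nabla\zeta|\le\kappa$. The field $p'=\hat p+s^\circ+\nabla^\perp\zeta$ has the same divergence as $\hat p$, and $|p'|\le r$ wherever $p'\ne\hat p$. Hence $p'\in K$, and $L(\cdot,p')-L(\cdot,\hat p)$ is the nonnegative constant $G(\hat p)-G(p')$. It follows that $(\hat u,p')$ is a saddle point.

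Since $\langle d_n,s^\circ\rangle\to0$, inequality (4.1), applied with $\pm\zeta$, gives
$$
\sup\{|\langle d_n,\nabla^\perp\zeta\rangle|:\ \operatorname{supp}\zeta\Subset D,\ |\nabla\zeta|\le1\}\longrightarrow0.\tag{4.2}
$$

*Step 4: truncation.* On $D$ write $d_n=\nabla\phi_n+\nabla^\perp\zeta_n$, with $\phi_n\in H^1_0(D)$ and $\zeta_n\in H^1(D)$ of mean zero. Since $A^*d_n\to0$, we have $\nabla\phi_n\to0$ in $L^2$. Also $\zeta_n\rightharpoonup0$ in $H^1(D)$, so $\zeta_n\to0$ in $L^2(D)$. For $0\le\chi\in C_c^\infty(D)$, it follows that
$$
\int\chi|b_n|^2=\langle b_n,\nabla^\perp(\chi\zeta_n)\rangle+o(1).
$$
Fix $t>0$ and put $S=\{\zeta_n\ne\zeta_n^t\}$. Then
$$
\|\nabla(\chi\zeta_n-\chi\zeta_n^t)\|_{L^1}\le C|S|^{1/2}+Ct|S|\le C/t.
$$
By (4.2) and Step 1, $\langle b_n,\nabla^\perp(\chi\zeta_n^t)\rangle\to0$. Since $|b_n|\le2$, we get $\limsup\int\chi|b_n|^2\le C/t$ for every $t$. Thus $b_n\to0$ in $L^2$ near $x_0$.

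Countably many such neighborhoods cover almost all of $\{|\hat p|<r\}$. With Step 1 and the bound $|b_n|\le2$, this proves $p_n\to\hat p$ in $L^2$. In case (T),
$$
\nabla\bar u_n=G'(p_n)+(p_{n+1}-p_n)/\alpha\longrightarrow\nabla\hat u,
$$
and $\bar u_n-u_n\to0$ in $V$. Hence $u_n\to\hat u$ in $V$. ∎

**Remark 4.2.** For $F=0$, the conclusion also holds for every measurable $w$ with $\|w\|_\infty<r$. Indeed $w$ is then a dual solution, and $s^\circ=w-\hat p$ serves in Step 3 for every disc $D$. The strict inequality is necessary. Theorem 3.1, applied to $w=0$ and the zero initial point, produces a counterexample whose load is represented by the field $q$, and $\|q\|_\infty=r$.

## 5. Application to thin torsion rods

The torsion problem has $F=0$ and a constant load $\lambda$, which corresponds to $w=-\lambda x/2$. In case (T), the iteration (2.1) is then the scheme (IS) of [16] before discretization.

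**Corollary 5.1.** *Consider (T) with $F=0$, $w=-\lambda x/2$ and admissible steps.*

*(a) On every bounded open planar set, the scheme converges in $H^1_0\times L^2$ from every initial point.*

*(b) Let $\Omega$ be a disc centered at the origin, and start from $(0,0)$. One can change $w$ by at most $2$, on a set of arbitrarily small area, so that no subsequence of $(p_n)$ converges in measure.*

*Proof.* Since $G$ is coercive, it has a minimizer $\hat p$ on $\{\operatorname{div}p=-\lambda\}$. The field $G'(\hat p)$ is orthogonal to all divergence-free fields, so it equals $\nabla\hat u$ for some $\hat u\in V$. Thus a saddle point exists, and Theorem 4.1 gives (a).

In (b), the unperturbed iterates are equivariant under rotations and reflections. Their dual limit is therefore a radial $L^2$ field with divergence $-\lambda$, namely $-\lambda x/2$. Its length is at most $r/2$ near the origin, and Theorem 3.1 applies. ∎

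**Remark 5.2.** Consider any discretization for which $p_n^h\to p_n$ in $L^1$ as $h\to0$, for each fixed $n$. Count the iterations needed to come within a given $L^1$ distance of the dual solutions of the continuous problem. Under Theorem 4.1 this number stays bounded as $h\to0$, for every tolerance. Under Theorem 3.1 with $n_0=1$, it tends to infinity for every tolerance below $\rho|O|/2$. Thus mesh-independent steps do not by themselves give a mesh-independent iteration count.

## 6. Conclusion

The weak convergence of the semi-implicit scheme cannot in general be improved to norm convergence, or even to convergence in measure along a subsequence. This failure occurs in the plane, with the gradient operator and the integrand for which the scheme was tested. For that integrand and for the total variation, the dual iterates converge in norm when a saddle point exists and the load is the divergence of a continuous field. Boundedness of the field is not enough.

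The convergence proof uses a stream function and does not cover higher dimensions. We also leave open the norm convergence of $\nabla u_n$ in case (TV).
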